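# The Isoclinic Bound for Quantum Locally Private Distribution Estimation at Every Privacy Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** Block designs characterise the optimal classical protocols for locally private distribution estimation. We ask what replaces them when users hold classical data but may send quantum states, which the server measures jointly. For every domain size $v\ge3$ and privacy level $\varepsilon>0$, we prove an explicit lower bound on the large-sample minimax $\ell_2^2$ error. The bound is attained if and only if an equi-isoclinic tight fusion frame with a prescribed dimension ratio exists, and every randomiser attaining it is built on such a frame. This gives the exact minimax constant for $\varepsilon\le0.63$, for $e^\varepsilon\ge v+1$, and at a privacy level determined by each such frame. For every $\varepsilon\ge2$, a construction of non-tight isoclinic families gives the constant to within an additive 2, and hence its exact growth rate in $v$. For $0.63<\varepsilon<2$ we determine the growth rate to within 3%.

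## I. Introduction

In locally private distribution estimation, each of $n$ users holds an independent sample from a distribution $\mu$ on $[v]$ and sends a randomised message to a server. For classical messages the best constant in the error is known. Block designs achieve it [2], and Gentle [1] proved a converse: an optimal randomiser with a two-valued transition matrix must come from a block design.

The same privacy guarantee can be asked of quantum messages. We write $A\preceq B$ when $B-A$ is positive semidefinite.

**Definition 1 (Quantum local randomiser [5]).** An *$\varepsilon$-private randomiser* is a family $Q=(\rho_1,\dots,\rho_v)$ of density matrices, of any finite order $d$, such that $\rho_x\preceq e^\varepsilon\rho_y$ for all $x,y\in[v]$.

Equivalently, every measurement of the message is $\varepsilon$-locally differentially private. Diagonal matrices give the classical definition. A user holding $x$ sends $\rho_x$, so the server receives $\rho_\mu^{\otimes n}$, where $\rho_\mu=\sum_x\mu_x\rho_x$.

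**Definition 2 (Minimax constant).** Let
$$\mathcal R(Q)=\liminf_{n\to\infty}\ n\,\inf_{\hat\mu}\sup_\mu\mathbb E\|\hat\mu-\mu\|_2^2,\qquad \mathcal R(v,\varepsilon)=\inf_Q\mathcal R(Q).$$
Here $\hat\mu$ is the outcome of an arbitrary joint measurement, and $Q$ ranges over $\varepsilon$-private randomisers. We call $Q$ *optimal* if $\mathcal R(Q)=\mathcal R(v,\varepsilon)$.

The following objects will take the place of block designs. They are usually called equi-isoclinic tight fusion frames. They go back to Lemmens and Seidel [9], and are quantum designs in the sense of Zauner [10].

**Definition 3 (Isoclinic design).** Let $2\le m\le v$ be real. Orthogonal projections $P_1,\dots,P_v$ on $\mathbb C^d$ form an *isoclinic design of ratio $m$* if
$$\sum_xP_x=\frac vmI,\qquad P_xP_yP_x=sP_x\quad(x\ne y),\qquad s=\frac{v-m}{m(v-1)}.\tag{1}$$

If $m<v$, then $s>0$ and all the ranks equal $d/m$. If $m=v$, the projections are mutually orthogonal, and we call the design *trivial*.

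Throughout, $v\ge3$ and
$$\kappa=e^\varepsilon+e^{-\varepsilon}-2,\qquad w=(1-1/v)\,\kappa .$$
For $u>0$ and $m>1$, define $c>0$ and $\varphi_u(m)$ by
$$\Big(1-\frac1m\Big)c^2=u(1+c),\qquad \varphi_u(m)=\frac{(m-1)c^2}{(m+c)^2}.\tag{2}$$

Our main result, Theorem 1, is that for all $v\ge3$ and $\varepsilon>0$,
$$\mathcal R(v,\varepsilon)\ \ge\ \frac{(v-1)^2}{v\,\max_{2\le m\le v}\varphi_w(m)},$$
and that *a randomiser meeting this bound must be derived from an isoclinic design*. Conversely, every isoclinic design yields a randomiser that meets the bound at some privacy level.

A design of the required ratio need not exist. Theorem 2 avoids this obstacle on large domains when $\varepsilon\ge2$. Together the two theorems show that, for fixed $\varepsilon$ and $v\to\infty$, the error of the best block design divided by the quantum minimax error tends to
$$\frac2{\cosh\varepsilon}\quad(\varepsilon\le0.63),\qquad\qquad 1+\frac1\gamma+\frac1{\gamma^2}+\frac1{\gamma^3}\quad(\varepsilon\ge2),\tag{3}$$
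where $\gamma>1$ solves $(\gamma-1)^3=\kappa(\gamma^2+1)$.

## II. Prior work

The classical minimax constant is
$$\frac{(v-1)^2}{v}\min_{1\le k<v}\frac{(v+k(e^\varepsilon-1))^2}{k(v-k)(e^\varepsilon-1)^2},$$
which is asymptotic to $4v/\kappa$ as $v\to\infty$. Ye and Barg [3] proved this for arbitrary estimators, and Park, Nam and Lee [2] attained it with block designs. Gentle's converse [1] analyses equality in a trace bound of Chai and Nayak [4]. We follow the same plan. However, the classical trace bound rests on a reduction to rows with two values, which is unavailable for noncommuting states.

Yoshida and Hayashi [5] showed that quantum messages do not help when $v=2$. Yoshida [6] found an advantage for $v\ge3$, and the exact optimum, for a utility built from the right logarithmic derivative Fisher information. Nam, Park, Lee and Bae [7] obtained an advantage in hypothesis testing for $3\le v\le9$ by depolarising equiangular pure states.

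The closest work is that of Yoshida [8], who introduced the following randomisers under the name *isoclinic mechanisms*.

**Definition 4 (Isoclinic randomised response [8]).** Let $P_1,\dots,P_v$ be projections of rank $d/m$ with $P_xP_yP_x=sP_x$ for $x\ne y$, where $s<1$. Let $c>0$ solve $(1-s)c^2=\kappa(1+c)$, and put
$$\rho_x=\frac{m}{(m+c)d}\,(I+cP_x).$$

In [8] the projections form a design, whereas we also allow families whose sum is not scalar. Yoshida proved that one such mechanism is optimal to leading order as $\varepsilon\to0$ for a broad class of utilities, and that one attains the optimum of [6]. He also obtained advantages in testing at moderate privacy, conditional on a conjecture about these frames. The limiting factor 2 in (3) as $\varepsilon\to0$ already appears in his work.

Our contributions are a converse for distribution estimation that holds at every $\varepsilon$, its equality case, and an unconditional construction matching it on large domains for $\varepsilon\ge2$.

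## III. Optimal local protocols

We first bound the error in terms of a trace, then analyse Definition 4, and finally choose its ratio.

The states of a private randomiser share a support, and we restrict to it. Put
$$\rho=\frac1v\sum_x\rho_x,\qquad Y_x=\rho^{-1/4}\rho_x\rho^{-1/4},\qquad \chi(Q)=\frac1v\sum_x\operatorname{tr}Y_x^2-1 .$$
The next lemma is a standard combination of quantum Fisher information with the van Trees inequality, as in [15].

**Lemma 1.** *Every $\varepsilon$-private randomiser satisfies $\mathcal R(Q)\ge(v-1)^2/(v\,\chi(Q))$.*

*Proof.* For a state $\sigma\succ0$ with eigenvalues $\sigma_a$, the quantum Fisher information in a traceless Hermitian direction $G$ is
$$J_\sigma(G)=\sup_{L=L^*}\big(2\operatorname{tr}GL-\operatorname{tr}\sigma L^2\big)=\sum_{a,b}\frac{2|G_{ab}|^2}{\sigma_a+\sigma_b}.$$
Any measurement of $n$ copies has Fisher information at most $nJ_\sigma(G)$ in that direction [13].

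Let $e_1,\dots,e_{v-1}$ be an orthonormal basis of the sum-zero vectors in $\mathbb R^v$, and let $G_k=\sum_xe_k(x)\rho_x$. Since $\sigma_a+\sigma_b\ge2\sqrt{\sigma_a\sigma_b}$,
$$\sum_kJ_\rho(G_k)=\sum_xJ_\rho(\rho_x-\rho)\le\sum_x\operatorname{tr}(Y_x-\rho^{1/2})^2=v\chi(Q).$$
If every $\mu_x\ge(1-\delta)/v$, then $\rho_\mu\succeq(1-\delta)\rho$, so $J_{\rho_\mu}\le J_\rho/(1-\delta)$. Fix a smooth prior supported in this region, with finite total Fisher information $I_\delta$. The multivariate van Trees inequality [14] bounds the Bayes risk of every measurement below by
$$\frac{(v-1)^2}{nv\chi(Q)/(1-\delta)+I_\delta}.$$
Multiply by $n$, let $n\to\infty$, and then let $\delta\to0$. ∎

Observables whose commutators have mean zero can asymptotically be measured together [16]. We give a direct proof because we need uniformity in $\mu$.

**Lemma 2.** *Suppose that all $\rho_x$ and $L_x$ are real symmetric, and that $\operatorname{tr}\rho_yL_x=\delta_{xy}$. Then*
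$$\mathcal R(Q)\le\max_\mu\Big(\sum_x\operatorname{tr}\rho_\mu L_x^2-\|\mu\|_2^2\Big).$$

*Proof.* Let $\bar L_x$ be the average of $L_x$ over the $n$ tensor factors, and put $\eta=n^{-2/3}$. For $x=1,\dots,v$ in turn, measure with the Kraus operators
$$(2\pi\eta^2)^{-1/4}\exp\big(-(t-\bar L_x)^2/4\eta^2\big),\qquad t\in\mathbb R,$$
and call the outcome $\hat\mu_x$. It is distributed as a sharp measurement of $\bar L_x$ plus independent $N(0,\eta^2)$ noise.

Averaged over its outcome, this measurement multiplies the matrix entry between eigenvalues $a,b$ of $\bar L_x$ by $e^{-(a-b)^2/8\eta^2}$. This is the same as conjugating by $(e^{i\xi_xL_x})^{\otimes n}$ with $\xi_x\sim N(0,n^{-2/3}/4)$. The state before step $x$ is therefore a mixture of states $\sigma_\xi^{\otimes n}$, where
$$\sigma_\xi=U\rho_\mu U^*,\qquad U=e^{i\xi_{x-1}L_{x-1}}\cdots e^{i\xi_1L_1}.$$
Hence
$$\mathbb E(\hat\mu_x-\mu_x)^2=\eta^2+\mathbb E_\xi\Big[(\operatorname{tr}\sigma_\xi L_x-\mu_x)^2+\tfrac1n\operatorname{Var}_{\sigma_\xi}(L_x)\Big].$$
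Real symmetry gives $\operatorname{tr}\rho_\mu[L_x,L_y]=0$, so $\operatorname{tr}\sigma_\xi L_x-\mu_x=O(\|\xi\|^2)$. The variance changes by $O(\|\xi\|)$. The right side is thus $\operatorname{Var}_{\rho_\mu}(L_x)/n+O(n^{-4/3})$, uniformly in $\mu$. Sum over $x$. ∎

Any family of projections can be made real by viewing $\mathbb C^d$ as $\mathbb R^{2d}$. This costs one qubit and preserves $m$, $s$ and the relations (1).

**Lemma 3.** *The randomiser $Q$ of Definition 4 is $\varepsilon$-private. If its projections are real, then the following hold.*

1. *If they form an isoclinic design, then $\mathcal R(Q)\le\dfrac{(v-1)^2}{v\,\varphi_w(m)}$.*
2. *If $s=1/m$, then $\mathcal R(Q)\le\dfrac v{\varphi_\kappa(m)}+\dfrac{(m-2)(m+c)}{(m-1)c}$.*

*Proof.* For $x\ne y$, the space splits into a part on which $P_x=P_y=0$ and orthogonal planes on which they have rank one and $\operatorname{tr}P_xP_y=s$. On each plane, $(I+cP_y)^{-1}(I+cP_x)$ has determinant 1 and trace
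$$2+\frac{(1-s)c^2}{1+c}=e^\varepsilon+e^{-\varepsilon}.$$
Its eigenvalues are $e^{\pm\varepsilon}$, which proves privacy.

The number $c$ solves (2) with $u=w$ in the first case, and with $u=\kappa$ in the second. Put $N_x=P_x-I/m$ and $\beta=\frac{(m-1)c}{m(m+c)}$, so that $\beta^2=(m-1)\varphi_u(m)/m^2$. For $y\ne x$,
$$\operatorname{tr}\rho_xN_x=\beta,\qquad \operatorname{tr}\rho_yN_x=\beta\,\frac{ms-1}{m-1},\qquad N_x^2=\frac{m-1}{m^2}I+\frac{m-2}mN_x .$$

In the first case, $\sum_xN_x=0$ and $\operatorname{tr}\rho_yN_x=-\beta/(v-1)$. Take $L_x=\frac1vI+\frac{v-1}{v\beta}N_x$. Then
$$\sum_xL_x^2=\Big(\frac1v+\frac{(v-1)^2}{v\,\varphi_w(m)}\Big)I,$$
and the claim follows from Lemma 2 and $\|\mu\|_2^2\ge1/v$.

In the second case, take $L_x=N_x/\beta$. Then $\sum_x\operatorname{tr}\rho_\mu L_x^2=v/\varphi_\kappa(m)+(m-2)/(m\beta)$, and Lemma 2 applies again. ∎

**Lemma 4 (Optimal ratio).** *The function $\varphi_u(m)$ increases with $u$. Let $\gamma>1$ be the unique solution of $(\gamma-1)^3=u(\gamma^2+1)$, and put $m_0(u)=(\gamma^2+1)/(\gamma+1)$. Then $\varphi_u$ strictly increases on $(1,m_0]$ and strictly decreases on $[m_0,\infty)$. At $m_0$,*
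$$c=\gamma-1,\qquad\varphi_u(m_0)=\frac u4\Big(1+\frac1\gamma+\frac1{\gamma^2}+\frac1{\gamma^3}\Big).$$

*Proof.* By (2), $c$ increases with $u$, and hence so does $\varphi_u(m)$. Differentiating (2) gives
$$\frac{\partial c}{\partial m}=-\frac{c(1+c)}{m(m-1)(c+2)},\qquad \frac{\partial\log\varphi_u}{\partial m}=\frac{c+\frac2{c+2}-m}{(m-1)(m+c)}.\tag{4}$$
The last numerator strictly decreases with $m$. Substitution shows that $(m,c)=(m_0,\gamma-1)$ satisfies (2), makes this numerator vanish, and gives the stated value. ∎

We write $m^*$ for the point of $[2,v]$ nearest to $m_0(w)$. It is the unique maximiser of $\varphi_w$ on $[2,v]$.

## IV. Necessity of isoclinic designs

**Theorem 1.** *Let $v\ge3$ and $\varepsilon>0$. Every $\varepsilon$-private randomiser satisfies*
$$\mathcal R(Q)\ge\frac{(v-1)^2}{v\,\varphi_w(m^*)}.\tag{5}$$
*If equality holds, then on the support of $\rho$,*
$$\rho_x=\frac{m^*}{m^*+c}\,\rho\,(I+cP_x),$$
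*where $c$ is given by (2) at $(u,m)=(w,m^*)$, and the $P_x$ commute with $\rho$ and form an isoclinic design of ratio $m^*$. Conversely, if an isoclinic design of ratio $m^*$ exists, then some randomiser attains equality.*

The proof reads off a candidate ratio $m$ from the harmonic mean of the states. It then shows that the randomiser does no better than a design of that ratio would.

*Proof.* The converse is Lemma 3, where for $m^*=v$ we take projections of rank one. By Lemma 1, it remains to prove that $\chi=\chi(Q)\le\varphi_w(m^*)$ and to analyse equality.

For $A\succ0$ and Hermitian $B$, expansion in an eigenbasis of $A$ gives
$$\operatorname{tr}(ABA^{-1}B)=\frac12\sum_{i,j}\Big(\frac{a_i}{a_j}+\frac{a_j}{a_i}\Big)|B_{ij}|^2\ \ge\ \operatorname{tr}B^2,\tag{6}$$
with equality exactly when $A$ and $B$ commute. Write $\mathbb E_x$ for the uniform average over $[v]$, and set
$$S=\mathbb E_xY_x=\rho^{1/2},\qquad H=(\mathbb E_xY_x^{-1})^{-1},\qquad h=\operatorname{tr}SH,\qquad D=H-hS .$$
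Then $\operatorname{tr}S^2=1$, $\operatorname{tr}SD=0$ and $\operatorname{tr}H^2=h^2+\operatorname{tr}D^2$.

*Step 1: averaging the privacy constraints.* The spectrum of $Z=Y_x^{-1/2}Y_yY_x^{-1/2}$ lies in $[e^{-\varepsilon},e^\varepsilon]$. As in the usual proof of Kantorovich's inequality, it follows that $Z+Z^{-1}\preceq(\kappa+2)I$. Thus
$$Y_y+Y_xY_y^{-1}Y_x\preceq(\kappa+2)Y_x .\tag{7}$$
When $y=x$, the left side is $2Y_x$. Averaging over $y$ therefore gives
$$S+Y_xH^{-1}Y_x\preceq(w+2)Y_x .\tag{8}$$

*Step 2: small harmonic mean.* Take the trace of (8) against $H$, average over $x$, and apply (6). This gives $1+\chi\le(w+1)h$. If $h<2/(w+2)$, then
$$\chi<\frac w{w+2}=\varphi_w(2)\le\varphi_w(m^*),$$
so the desired bound holds strictly. From now on assume that $h\ge2/(w+2)$.

*Step 3: choosing the ratio.* If $h\ge v/(v+w)$, put $m=v$. Otherwise choose $m\in[2,v)$ with $h=m/(m+w)$. Let $c$ solve (2) with $u=w$, and note that $c>w$. Define
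$$\ell=\frac m{m+c},\qquad M=(1+c)\ell,\qquad\lambda=1+\Big(1-\frac1m\Big)c .$$
Direct substitution in (2) gives
$$\lambda+\frac1M=w+2,\qquad\frac\lambda M=1+\frac wm,\qquad M-1=(\lambda-1)\ell,\qquad(M-1)(1-\ell)=\varphi_w(m).\tag{9}$$
In particular $M/h\le\lambda$, with equality if $m<v$.

We claim that, for some $\theta\ge0$ and all $x$,
$$Y_x\preceq T:=MS+\theta D .\tag{10}$$
If $m=v$, then $c=e^\varepsilon-1$. Privacy gives $vS\succeq(1+(v-1)e^{-\varepsilon})Y_x$, which is (10) with $\theta=0$.

If $m<v$, combine (8) with $(Y_x-\lambda H)H^{-1}(Y_x-\lambda H)\succeq0$ to obtain
$$(2\lambda-w-2)Y_x\preceq\lambda^2H-S .$$
By (9) and $\lambda h=M$, this reads
$$(\lambda-1/M)Y_x\preceq(\lambda-1/M)MS+\lambda^2D.$$
Since $\lambda>1>1/M$, the claim follows.

*Step 4: the trace bound.* Put $a=\ell/h$ and $b=2a-a^2$. We have $0<a\le(m+w)/(m+c)<1$, so $b>0$. Define
$$W_x=(Y_x-aH)Y_x^{-1}(Y_x-aH)\succeq0 .$$
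By the definition of $H$, we have $\mathbb E_xW_x=S-bH$. Therefore
$$\mathbb E_x\operatorname{tr}TW_x=M(1-bh)-\theta b\operatorname{tr}D^2 .$$
On the other hand, (6) gives
$$\mathbb E_x\operatorname{tr}Y_xW_x=1+\chi-2ah+a^2\,\mathbb E_x\operatorname{tr}(Y_xHY_x^{-1}H)\ \ge\ 1+\chi-2\ell+\ell^2+a^2\operatorname{tr}D^2 .$$
By (10), $\operatorname{tr}(T-Y_x)W_x\ge0$. Using $bh=2\ell-\ell^2/h$, then $M/h\le\lambda$, and finally (9), we obtain
$$\begin{aligned}1+\chi+(a^2+\theta b)\operatorname{tr}D^2&\le M\Big(1-2\ell+\frac{\ell^2}h\Big)+2\ell-\ell^2\\&\le M-2\ell(M-1)+(\lambda-1)\ell^2\\&=M-\ell(M-1)\\&=1+\varphi_w(m).\end{aligned}$$
Hence $\chi\le\varphi_w(m)\le\varphi_w(m^*)$, which proves (5).

*Step 5: equality.* Suppose that $\chi=\varphi_w(m^*)$. Then $m=m^*$ and $D=0$, so $H=hS$ and $T=MS$. Equality in (6) shows that each $Y_x$ commutes with $S$. We must also have
$$\operatorname{tr}\big((MS-Y_x)(Y_x-\ell S)^2Y_x^{-1}\big)=0 .$$
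The three factors commute and are positive semidefinite, so every eigenvalue of $S^{-1}Y_x$ is $\ell$ or $M$. Thus $\rho_x=\ell\rho(I+cP_x)$ for a projection $P_x$ commuting with $\rho$. Averaging over $x$ gives $\sum_xP_x=(v/m)I$.

Cancel the commuting factor $\ell S$ in (7) and compress to the range of $P_x$. For $y\ne x$ this yields
$$c^2(P_x-P_xP_yP_x)\preceq\kappa(1+c)P_x .$$
By (2), this says that $P_xP_yP_x\succeq sP_x$, with $s$ as in (1). However,
$$\sum_{y\ne x}P_xP_yP_x=\Big(\frac vm-1\Big)P_x=(v-1)sP_x .$$
Each of these inequalities is therefore an equality, and the $P_x$ form an isoclinic design. ∎

Whenever the required design exists, Theorem 1 gives both the minimax constant and the structure of every optimal randomiser.

**Corollary 1.** *Let $v\ge3$.*

1. *Every isoclinic design of ratio $m<v$, made real, gives an optimal randomiser at the privacy level for which $m_0(w)=m$. Every optimal randomiser at that level comes from a design of the same ratio.*
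2. *If $w\le\sqrt2-1$, and in particular if $\varepsilon\le0.63$, then*
$$\mathcal R(v,\varepsilon)=\frac{2(v-1)}\kappa+\frac{(v-1)^2}v .$$
*An optimal randomiser needs at least $\lfloor(v-1)/2\rfloor$ qubits, and one more suffices.*
3. *If $(e^{2\varepsilon}+1)/(e^\varepsilon+1)\ge v$, and in particular if $e^\varepsilon\ge v+1$, then classical $v$-ary randomised response is optimal. Every optimal randomiser comes from a trivial design, so its states commute.*

*Proof.* The function $m_0$ increases continuously from 1 to $\infty$, so the first part follows from Theorem 1.

For the second part, $m_0(w)=2$ exactly when $\gamma=1+\sqrt2$, that is, when $w=\sqrt2-1$. So $m^*=2$, and $\varphi_w(2)=w/(w+2)$. Designs of ratio 2 are described in [11], and we recall the argument. The planes in the proof of Lemma 3 fill the space, so the reflections $\Gamma_x=2P_x-I$ satisfy
$$\Gamma_x\Gamma_y+\Gamma_y\Gamma_x=-\frac2{v-1}I\qquad(x\ne y).$$
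Thus they are the vertices of a regular simplex in the real span of $v-1$ anticommuting Hermitian unitaries. Conversely, every such simplex gives a design. The least order of $v-1$ such unitaries is $2^{\lfloor(v-1)/2\rfloor}$, and making them real costs at most one qubit.

For the third part, $c=e^\varepsilon-1$ at $m=v$. The hypothesis says that the derivative of $\log\varphi_w$ in (4) is nonnegative there, so $m^*=v$. ∎

Isoclinic designs of rank one are equiangular tight frames, and every abelian $(v,k,\lambda)$ difference set gives one with $m=d=k$ [12]. For example, the Singer difference set of a projective plane of order $q$ has $v=q^2+q+1$ and $k=q+1$. At its privacy level, it gives an exactly optimal randomiser on $\frac12\log_2v+O(1)$ qubits.

## V. Optimality on large domains

The second part of Lemma 3 does not need the projections to have a scalar sum. We now construct such families, of any size, for a dense set of ratios in $[7,\infty)$. The first ingredient belongs to the theory of sums of projections of Kruglyak, Rabanovich and Samoĭlenko [17]. We include a proof of the case we need.

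**Lemma 5.** *Let $m\in\{2,3,4,6\}$, or let $m\ge7$ be rational. Then $m=\alpha K$, where $K$ is an integer, $K\le4\alpha$, and $\alpha I$ is a sum of $K$ orthogonal projections in some finite dimension.*

*Proof.* For the four small values, take $(K,\alpha)=(2,1),(3,1),(4,1),(3,2)$, with each projection equal to $0$ or $I$.

Let $\alpha\in[2,3]$ be rational. Choose an even $N\ge4$ with $N\alpha\in\mathbb Z$, and an orthonormal basis $(e_k)_{k\in\mathbb Z_N}$. Let $t_k$ be the fractional part of $k\alpha$, and consider the unit vectors
$$\sqrt{\tfrac{1+t_k}2}\,e_k\pm\sqrt{\tfrac{1-t_k}2}\,e_{k+1}.$$
Grouping them by the sign and the parity of $k$ gives four orthonormal systems. The four corresponding projections sum to $\operatorname{diag}(2+t_k-t_{k-1})$. Subtracting this from $\alpha I$ leaves a diagonal matrix with entries $\lfloor k\alpha\rfloor-\lfloor(k-1)\alpha\rfloor-2\in\{0,1\}$, which is a fifth projection.

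Complementing the five projections replaces $\alpha$ by $5-\alpha$. We can also replace $\alpha>1$ by $\alpha/(\alpha-1)$. Indeed, let $G$ be the Gram matrix of orthonormal bases of the five ranges. It has identity diagonal blocks, and $G/\alpha$ is a projection. Then $(\alpha I-G)/(\alpha-1)$ has the same two properties for the new value, and so is the Gram matrix of a new family.

These operations take $[2,3]$ successively to $[3/2,2]$, $[3,7/2]$ and $[7/5,3/2]$. Thus $K=5$ covers every rational $m\in[7,35/2]$.

For $K\ge6$, appending copies of $0$ and $I$ gives every rational $\alpha\in[2,K-2]$. The resulting intervals $[\max(2K,K^2/4),\,K(K-2)]$ for $m$ cover $[12,\infty)$. ∎

The next construction turns a Gram matrix into a multiple of a unitary by rotating its diagonal, an idea used for equiangular frames by Szöllősi [18]. Phases of Jordan–Wigner type perform this rotation for all pairs at once.

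**Lemma 6.** *For $m$ as in Lemma 5 and every $v$, there are projections $P_1,\dots,P_v$ of rank $d/m$ on some $\mathbb C^d$ such that $P_xP_yP_x=P_x/m$ for $x\ne y$.*

*Proof.* Let $(F_a)_{a\in\mathbb Z_K}$ be projections on $\mathbb C^r$ with sum $\alpha I$. Let $\mathcal H$ be the external direct sum of their ranges, which has dimension $\alpha r$. With $\omega$ a primitive $K$th root of unity, define $A_j:\mathbb C^r\to\mathcal H$ for $j\in\mathbb Z_K$ by
$$A_j\xi=m^{-1/2}(\omega^{aj}F_a\xi)_a .$$
Then $A_i^*A_j=m^{-1}\sum_a\omega^{a(j-i)}F_a$, and in particular $A_j^*A_j=I/K$. Since $K\le4\alpha$, there is a complex number $\zeta$ with $|\zeta|=1$ and $|\zeta-1|^2=K/\alpha$.

For $k\in\mathbb Z_K^v$, let $n_x(k)$ be the number of $z<x$ with $k_z=k_x$. Let $k_{-x}$ denote $k$ with coordinate $x$ deleted. Define
$$V_x:\mathbb C^r\otimes(\mathbb C^K)^{\otimes(v-1)}\to\mathcal H\otimes(\mathbb C^K)^{\otimes v},\qquad V_x(\xi\otimes e_{k_{-x}})=\sum_{k_x\in\mathbb Z_K}\zeta^{n_x(k)}A_{k_x}\xi\otimes e_k .$$
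This is an isometry. The range of $P_x=V_xV_x^*$ has a fraction $1/(\alpha K)=1/m$ of the ambient dimension.

Fix $x<y$. The map $V_x^*V_y$ preserves the coordinates other than $x$ and $y$, so fix those too. What remains is a $K\times K$ block matrix, with columns indexed by $i=k_x$ and rows by $j=k_y$. Here $n_x$ depends only on $i$, while $n_y$ is $\delta_{ij}$ plus a function of $j$. Up to diagonal unitaries on each side, the matrix is therefore
$$\big(\zeta^{\delta_{ij}}A_i^*A_j\big)_{j,i}=\frac1\alpha\Pi+\frac{\zeta-1}KI,\qquad\Pi=\sum_aF_a\otimes f_af_a^*,$$
where $f_a=K^{-1/2}(\omega^{aj})_j$.

The $f_a$ are orthonormal, so $\Pi$ is a projection. The displayed matrix is thus normal, with eigenvalues among $(\zeta-1)/K$ and $1/\alpha+(\zeta-1)/K$. Since $2\operatorname{Re}(\zeta-1)=-K/\alpha$, both have squared modulus $1/m$. Hence $\sqrt m\,V_x^*V_y$ is unitary, which proves the claim for both orders of $x$ and $y$. ∎

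**Theorem 2.** *Let $\Phi=\max_{m\ge2}\varphi_\kappa(m)$. If $\varepsilon\ge2$, then for every $v\ge3$,*
$$\Big|\mathcal R(v,\varepsilon)-\frac v\Phi\Big|\le2,\qquad\Phi=\frac\kappa4\Big(1+\frac1\gamma+\frac1{\gamma^2}+\frac1{\gamma^3}\Big),$$
*where $\gamma>1$ solves $(\gamma-1)^3=\kappa(\gamma^2+1)$. For every fixed $\varepsilon>0$,*
$$\frac1\Phi\le\liminf_{v\to\infty}\frac{\mathcal R(v,\varepsilon)}v\le\limsup_{v\to\infty}\frac{\mathcal R(v,\varepsilon)}v\le\frac{1.03}\Phi .$$

*Proof.* Since $\varphi_w\le\varphi_\kappa$, Theorem 1 gives $\mathcal R(v,\varepsilon)\ge(v-2)/\Phi$ for every $\varepsilon$.

Let $\varepsilon\ge2$. Then $\kappa>5.5>7^3/(8^2+1)$, so $\gamma>8$ and $m_0(\kappa)>7$. Lemma 4 gives the formula for $\Phi$. In particular $\Phi>1$, so $\mathcal R(v,\varepsilon)\ge v/\Phi-2$.

Now apply Lemmas 6 and 3 to rational ratios tending to $m_0(\kappa)$, making the projections real. In the limit $c=\gamma-1$, and
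$$\mathcal R(v,\varepsilon)-\frac v\Phi\le\frac{(m_0-2)(m_0+c)}{(m_0-1)c}=2\cdot\frac{\gamma^3-2\gamma^2-\gamma}{\gamma^3-\gamma^2-\gamma+1}<2 .$$

For general $\varepsilon$, the same lemmas give $\limsup_v\mathcal R(v,\varepsilon)/v\le1/\varphi_\kappa(m)$ for every $m$ in Lemma 5. This finishes the proof if $m_0(\kappa)\ge7$. Otherwise, it suffices to find $m\in\{2,3,4,6,7\}$ with $\Phi\le1.03\,\varphi_\kappa(m)$.

From (2),
$$\frac{\partial\log\varphi_u(m)}{\partial\log u}=\frac{2c}{(c-u)(c+2)}.$$
For fixed $u$ this decreases with $c$, and hence increases with $m$. So $\varphi_u(m')/\varphi_u(m)$ increases with $u$ when $m'>m$, and decreases when $m'<m$. On an interval of $u$, it is therefore enough to check the endpoints. Equation (2) and Lemma 4 give the following values.

| $u$ | Ratios $m$ | Both values of $\varphi_u(m)$ exceed | $\max\varphi_u$ is below |
|---|---|---|---|
| 0.74 | 2, 3 | 0.2700 | 0.2778 |
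| 1.7 | 3, 4 | 0.551 | 0.559 |
| 3 | 4, 6 | 0.897 | 0.913 |
| 4.5 | 6, 7 | 1.303 | 1.307 |

Each quotient is below 1.03. Use $m=2,3,4,6$ for $\kappa$ in $(0,0.74]$, $[0.74,1.7]$, $[1.7,3]$, $[3,4.5]$ respectively, and $m=7$ beyond. On the first interval only $m'\ge2$ competes, and on the last only $m'\le7$ does, so one endpoint suffices for each of these. ∎

Comparing Corollary 1 and Theorem 2 with the classical asymptotic $4v/\kappa$ gives (3).

## VI. Future work

Theorem 1 does not give the minimax constant for every pair $(v,\varepsilon)$. If no design of ratio $m^*$ exists, for instance when $m^*$ is irrational, then no randomiser attains (5), although a sequence of randomisers may approach it. On large domains, the growth rate remains undetermined only within $0.63<\varepsilon<2$. A natural next question is which ratios between 2 and 7 admit arbitrarily large families as in Lemma 6.

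Inequality (8) does not depend on the loss function. It may therefore give exact bounds for other utilities, such as the Holevo information.

Finally, measuring each message separately with a fixed measurement produces a classical randomiser, while our estimator keeps all $n$ messages in quantum memory. It would be useful to know how much of the gain over block designs survives with bounded memory.

## References

[1] A. Gentle, "Necessity of block designs for optimal locally private distribution estimation," *Proc. IEEE ITW*, 2025.

[2] H.-Y. Park, S.-H. Nam and S.-H. Lee, "Exactly optimal and communication-efficient private estimation via block designs," *IEEE J. Sel. Areas Inf. Theory*, vol. 5, 2024.

[3] M. Ye and A. Barg, "Optimal locally private estimation under $\ell_p$ loss for $1\le p\le2$," *Electron. J. Stat.*, vol. 13, 2019.

[4] J. Chai and T. K. Nayak, "Minimax randomized response methods for protecting respondent's privacy," *Commun. Stat. Theory Methods*, vol. 52, 2023.

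[5] Y. Yoshida and M. Hayashi, "Classical mechanism is optimal in classical-quantum differentially private mechanisms," *Proc. IEEE ISIT*, 2020.

[6] Y. Yoshida, "Mathematical comparison of classical and quantum mechanisms in optimization under local differential privacy," *J. Phys. A*, 2025.

[7] S.-H. Nam, H.-Y. Park, S.-H. Lee and J. Bae, "Quantum advantage in locally differentially private hypothesis testing," arXiv:2501.10152.

[8] Y. Yoshida, "Optimal quantum locally differentially private mechanisms in the high-privacy regime," arXiv:2605.27278.

[9] P. W. H. Lemmens and J. J. Seidel, "Equi-isoclinic subspaces of Euclidean spaces," *Indag. Math.*, 1973.

[10] G. Zauner, *Quantum Designs: Foundations of a Noncommutative Design Theory*, Ph.D. thesis, University of Vienna, 1999.

[11] M. Fickus, E. Gomez-Leos and J. W. Iverson, "Radon–Hurwitz Grassmannian codes," *IEEE Trans. Inf. Theory*, 2025.

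[12] P. Xia, S. Zhou and G. B. Giannakis, "Achieving the Welch bound with difference sets," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[13] S. L. Braunstein and C. M. Caves, "Statistical distance and the geometry of quantum states," *Phys. Rev. Lett.*, vol. 72, 1994.

[14] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: a Bayesian Cramér–Rao bound," *Bernoulli*, vol. 1, 1995.

[15] R. D. Gill and S. Massar, "State estimation for large ensembles," *Phys. Rev. A*, vol. 61, 2000.

[16] S. Ragy, M. Jarzyna and R. Demkowicz-Dobrzański, "Compatibility in multiparameter quantum metrology," *Phys. Rev. A*, vol. 94, 2016.

[17] S. A. Kruglyak, V. I. Rabanovich and Yu. S. Samoĭlenko, "On sums of projections," *Funct. Anal. Appl.*, vol. 36, 2002.

[18] F. Szöllősi, "Complex Hadamard matrices and equiangular tight frames," *Linear Algebra Appl.*, vol. 438, 2013.
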